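# The Limits of Overbooking with XOS and Subadditive Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the overbooking model of Ezra, Feldman and Nehama, a seller with $\ell$ copies of one item issues up to $k$ tickets online and serves the best $\ell$ ticket holders. The loss against a prophet decays exponentially in $k$. We ask what overbooking is worth when each of $m$ items is overbooked in this way and buyers value bundles. Valuations are independent and their distributions are known.

For XOS buyers, the benefit stops altogether after a few tickets. With one copy per item, the optimal competitive ratio over markets of all sizes is known to be $1/2$ for $k=1$. We show that it is exactly $1-1/e$ for every $k\ge2$. With $\ell$ copies, the ratio reaches $1-e^{-\ell}\ell^\ell/\ell!$ at $k=\ell+(1+o(1))\sqrt{\ell\ln\ell}$ and never increases again. For subadditive buyers, $\log_2\ln m+O(\log(1/\varepsilon))$ tickets per copy give the ratio $1/2-\varepsilon$. For fixed $\ell$ and $\varepsilon$ and large $m$, even $m^{1/3-\varepsilon}$ tickets cannot give more than $1/2+\varepsilon$.

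**Keywords:** prophet inequality; overbooking; combinatorial auctions; online algorithms; mechanism design.

## 1 Introduction

Suppose that an airline operates $m$ flights with $\ell$ seats each. Customers arrive one at a time, and each has a value for every set of flights. The airline must decide on the spot which tickets a customer receives, and it may issue $k\ge\ell$ tickets per flight. After the last arrival it decides which tickets to honor. Its welfare is compared with that of a prophet, who sees all customers in advance and allocates the same seats. Two special cases are well understood.

*One item.* For $m=1$ this is the $\ell$-out-of-$k$ prophet problem of Ezra, Feldman and Nehama [EFN18]. They obtain the competitive ratio $1-\ell e^{-\Theta((k-\ell)^2/k)}$, so a modest number of extra tickets removes almost all of the prophet's advantage.

*No overbooking.* For $k=\ell=1$ this is an online combinatorial auction. The optimal ratio for XOS buyers is $1/2$ [FGL15]. For subadditive buyers it is at least $1/4$ [KMRS26] and strictly below $1/2$ [CZ26].

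**Overbooking many items.** Does the ratio still tend to 1 with $k$ when buyers value bundles? If it does not, what is the limit, and how many tickets are needed to reach it?

Extra tickets now have two uses. They keep an item available for a better buyer, as they do for a single item. They also let one buyer hold several alternative bundles, among which the seller chooses in hindsight. We show that in the worst case the second use is worth nothing, while the first is quickly exhausted. For XOS buyers and one copy per item, the second ticket raises the ratio from $1/2$ to $1-1/e$, and no later ticket raises it further.

### 1.1 Our Model

There are $n$ buyers and $m$ items, with $\ell$ copies of each item. Buyer $i$ has a monotone valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. In particular, she has no use for a second copy of an item. The valuations are drawn independently from known, finitely supported distributions. A valuation is *XOS* if it is a maximum of nonnegative additive functions, called clauses. It is *subadditive* if $v(S\cup S')\le v(S)+v(S')$ for all $S,S'$.

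When buyer $i$ arrives, an $\ell$-out-of-$k$ algorithm sees $v_i$ and irrevocably chooses her *tickets* $T_i\subseteq[m]$. Each item may lie in at most $k$ of the sets $T_i$. After the last arrival, the algorithm chooses bundles $F_i\subseteq T_i$, with each item in at most $\ell$ of them. Its welfare is $\sum_i v_i(F_i)$. Let $\mathrm{OPT}$ be the expected maximum welfare of an allocation that uses each item at most $\ell$ times. The algorithm has competitive ratio $\rho$ if its expected welfare is at least $\rho\cdot\mathrm{OPT}$.

A more restrictive formulation uses *returns*. At most $\ell$ buyers hold an item at any time, and the seller may move a copy from a holder to the arriving buyer at most $k-\ell$ times per item. All our algorithms work in this formulation, even if an adversary chooses the arrival order after seeing all valuations and random choices. Our negative results hold in the ticket formulation, with the order announced in advance. We do not restrict running time.

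Let $\rho_{\rm XOS}(\ell,k)$ be the best ratio that can be guaranteed on all XOS instances, over all $n$ and $m$. Define
$$c_\ell=\frac{\mathbb E\min\{\ell,\mathrm{Poi}(\ell)\}}{\ell}=1-\frac{e^{-\ell}\ell^\ell}{\ell!},\qquad r_\ell=\sqrt{\ell(6+\ln\ell)}+\frac{6+\ln\ell}{3}.$$
Thus $c_1=1-1/e$.

### 1.2 Our Results and Techniques

Table 1 lists the bounds, with theorem numbers in parentheses.

| Buyers | Tickets | Lower bound | Upper bound |
|---|---|---|---|
| XOS, $\ell=1$ | $k=1$ | $1/2$ [FGL15] | $1/2$ [KS78] |
| XOS, $\ell=1$ | every $k\ge2$ | $1-1/e$ (2.1) | $1-1/e$ (2.3) |
| XOS | every $k\ge\ell+r_\ell$ | $c_\ell$ (2.1) | $c_\ell$ (2.3) |
| XOS, large $\ell$ | $k\le\ell+(1-\varepsilon)\sqrt{\ell\ln\ell}$ | $1-\frac1{\sqrt{\ell+3}}$ [CDHW25] | $<c_\ell$ (2.8) |
| Subadditive, $\ell=1$ | $k=1$ | $1/4$ [KMRS26] | $<1/2$ [CZ26] |
| Subadditive, fixed $\ell$, large $m$ | $\ell(\log_2\ln m+O_\varepsilon(1))\le k\le m^{1/3-\varepsilon}$ | $1/2-\varepsilon$ (3.1) | $1/2+\varepsilon$ (3.3) |

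*Table 1: Competitive ratios, for fixed $\varepsilon>0$. The first five rows range over all $m$.*

**XOS buyers.**

**Theorem [XOS, positive result]:** There is an algorithm with competitive ratio $c_\ell$ if $\ell=1$ and $k\ge2$, or if $k\ge\ell+r_\ell$.

Each buyer requests her bundle in the optimum of a simulated market, and tickets are issued first come, first served. Offline rounding of the same requests guarantees $c_\ell$. That bound is tight only when the requests for an item are equally valuable, and then it does not matter which of them are refused. We show that in every other case its slack pays for the refusals.

**Theorem [XOS, negative result]:** $\rho_{\rm XOS}(\ell,k)\le c_\ell$ for every $k$. The bound holds up to $\varepsilon$ with $O(k^3\varepsilon^{-5}\log(k/\varepsilon))$ items.

Each profile of buyer types has its own hidden allocation that uses every copy. The difficulty is that the seller decides which bundle each buyer should use only after the profile is known. We show that any set of tickets is unusually useful for only a short list of bundles, and that later buyers are unlikely to fit well with any combination of listed bundles. This reduces the whole market to a single-item $\ell$-out-of-$k$ problem. The same reduction locates the last useful ticket.

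**Theorem [XOS, saturation point]:** The least $k$ with $\rho_{\rm XOS}(\ell,k)=c_\ell$ is $2$ for $\ell=1$, and is $\ell+(1+o(1))\sqrt{\ell\ln\ell}$ as $\ell\to\infty$.

**Subadditive buyers.**

**Theorem [subadditive, positive result]:** For $m\ge2$, there is an algorithm with competitive ratio $1/2-\varepsilon$ that uses $\log_2\ln m+O(\log(1/\varepsilon))$ tickets per copy.

Every request receives a score, which is the size of a subcritical branching process. An item changes hands only when the new score exceeds the sum of all earlier ones. Each return therefore doubles a counter that is unlikely to exceed $O_\varepsilon(\log m)$.

**Theorem [subadditive, negative result]:** No algorithm has competitive ratio above $1/2+\varepsilon$ on all instances with $O_{\ell,\varepsilon}(k^3\log(2k))$ items.

We do not know whether a number of tickets independent of $m$ suffices for $1/2-\varepsilon$.

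**Implications to mechanism design.** For a known arrival order, both guarantees are attained by Bayesian incentive compatible mechanisms in which a truthful buyer is indifferent to being bumped (Section 4).

### 1.3 Related Work

Prophet inequalities with several choices go back to Assaf and Samuel-Cahn [AS00]. Har-Peled, Harb and Livanos [HHL24] improved the 1-out-of-$k$ loss of [EFN18] to $e^{-k/e+o(k)}$. Ekbatani et al. [ENNV24] charge for cancellations instead of counting them. Two nearby models have ratios that do tend to 1: the multiple-choice secretary problem on several classes of matroids [OS26], and unweighted stochastic matching in which each arriving request keeps $k$ options [ACR26].

The constants $1-1/e$ and $1/2$ are those of offline rounding for XOS and subadditive buyers, due to Dobzinski and Schapira [DS06] and Feige [Fei09]. Our positive results attain them with few returns. For XOS buyers without returns, Ehsani et al. [EHKS18] obtain $1-1/e$ in random order, and Chawla et al. [CDHW25] treat multiple copies by the item-by-item reduction that we also use.

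The closest negative result is that of Esfandiari and Hajiaghayi [EH26], who show that $1-1/e$ is optimal for irrevocable allocation to i.i.d. XOS buyers. They also discuss a related construction of Udwani and Wajc, and a free-disposal argument of Chawla and Dang. The idea of indexing hidden partitions by buyer types appears in [EH26]. That proof fixes a buyer's clause when she arrives. This step is unavailable with overbooking, where the clause is chosen in hindsight and $k=n$ gives ratio 1. Lemmas 2.4 and 2.5 replace it.

For subadditive buyers, the comparison of two identically distributed vectors comes from Feldman et al. [FFGL13] and from the score generators of Correa and Cristi [CC23]. MacRury et al. [MNP+26] use score generators to recover Feige's factor, and our tree is modeled on Feige's guiding graph. Our addition is the doubling rule, which bounds the number of returns.

## 2 $\ell$-out-of-$k$ Prophet Inequalities for XOS Buyers

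### 2.1 First-Come Algorithm

Fix an optimal allocation for every valuation profile. The *request* $S_i$ of buyer $i$ is her bundle in the optimal allocation for $v_i$ together with fresh samples of all other valuations. Different buyers use independent samples. Hence the pairs $(v_i,S_i)$ are independent, and
$$\sum_i\Pr[j\in S_i]\le\ell\quad\text{for every item }j,\qquad\sum_i\mathbb E\,v_i(S_i)=\mathrm{OPT}.\tag{1}$$

**Algorithm $\mathtt{FIRST}$.**

- **Online:** Draw $S_i$ and choose a clause $(a_{ij})_j$ of $v_i$ with $\sum_{j\in S_i}a_{ij}=v_i(S_i)$. Give buyer $i$ a ticket for every $j\in S_i$ that has fewer than $k$ tickets so far.
- **Final allocation:** Give item $j$ to the at most $\ell$ ticket holders with the largest $a_{ij}$.

The best $\ell$ ticket holders can be maintained online, so the algorithm needs at most $k-\ell$ returns per item.

**Theorem 2.1.** *If $\ell=1$ and $k\ge2$, or if $k\ge\ell+r_\ell$, then $\mathtt{FIRST}$ has competitive ratio $c_\ell$ for XOS buyers.*

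The theorem follows from a statement about a single item.

**Lemma 2.2.** *Suppose that each buyer is independently high, low or absent. Let $X$ and $Y$ count the high and low buyers, and suppose that $\alpha=\mathbb EX$ and $\beta=\mathbb EY$ satisfy $\alpha+\beta\le\ell$. For $\ell,k$ as in Theorem 2.1,*
$$\mathbb E\min\{\ell,X,(k-Y)^+\}\ge c_\ell\,\alpha.$$

*Proof.* We may assume $\alpha>0$. The left side is nondecreasing in $k$.

First let $\ell=1$ and $k=2$. The left side is $\Pr[X\ge1,\ Y\le1]$. Both events are increasing when each buyer's states are ordered as low $<$ absent $<$ high. By Harris's inequality they are positively correlated. We have $\Pr[X\ge1]\ge1-e^{-\alpha}$ and
$$\Pr[Y\ge2]\le\mathbb E(Y-1)^+=\beta-1+\Pr[Y=0]\le\beta-1+e^{-\beta}\le\beta/e,$$
where the last step is convexity on $[0,1]$. The left side is therefore at least $(1-e^{-\alpha})(1-(1-\alpha)/e)$.

The function $\alpha/(1-e^{-\alpha})=\frac\alpha2+\frac\alpha2\coth\frac\alpha2$ is convex, with values $1$ at $0$ and $1/c_1$ at $1$. Hence
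$$\frac{c_1\alpha}{1-e^{-\alpha}}\le c_1(1-\alpha)+\alpha=1-\frac{1-\alpha}e,$$
which proves this case.

Now let $k\ge\ell+r_\ell$. Put $\delta=1-c_\ell$, so that $\delta\ge1/(e\sqrt\ell)$ by Stirling's bound. We compare the slack of the offline bound with the loss due to the ticket limit.

*Slack.* Let $h(t)=\mathbb E\min\{\ell,\mathrm{Poi}(t)\}-c_\ell t$. This function is concave, and $h(0)=h(\ell)=0$. For $z\ge\ell+1$, the ratio of $\Pr[\mathrm{Poi}(\ell/2)=z]$ to $\Pr[\mathrm{Poi}(\ell)=z]$ is $e^{\ell/2}2^{-z}\le\sqrt e/4$. Since $\mathbb E(\mathrm{Poi}(\ell)-\ell)^+=\delta\ell$,
$$h(\ell/2)=\frac{\delta\ell}2-\mathbb E(\mathrm{Poi}(\ell/2)-\ell)^+\ge\Big(\frac12-\frac{\sqrt e}4\Big)\delta\ell\ge\frac{\delta\ell}{12}.$$
A sum of independent Bernoulli variables is dominated in convex order by a Poisson variable with the same mean. Together with the concavity of $h$, this gives
$$\mathbb E\min\{\ell,X\}-c_\ell\alpha\ \ge\ h(\alpha)\ \ge\ \frac\delta6\min\{\alpha,\ell-\alpha\}.\tag{2}$$

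*Loss.* Let $L=\min\{\ell,X\}-\min\{\ell,X,(k-Y)^+\}$. If $L>0$, then $X+Y>k$, $L\le X$ and $L\le\ell-(k-Y)\le Y$. Conditioning on each buyer being high gives
$$\mathbb E[X\mathbf 1_{X+Y>k}]\le\alpha\Pr[X+Y\ge k],$$
and the same holds for $Y$ and $\beta$. Bernstein's inequality gives $\Pr[X+Y\ge\ell+\sqrt{2\ell\lambda}+2\lambda/3]\le e^{-\lambda}$. Taking $\lambda=3+\frac12\ln\ell$, we obtain
$$\mathbb EL\le\frac{\min\{\alpha,\beta\}}{e^3\sqrt\ell}\le\frac\delta6\min\{\alpha,\ell-\alpha\}.$$
Subtracting this from (2) proves the lemma. ∎

*Proof of Theorem 2.1.* Fix an item $j$ and a level $u\ge0$. Call a buyer who requests $j$ high if $a_{ij}>u$ and low otherwise. Let $X_{j,u}$ and $Y_{j,u}$ be the two counts. In every arrival order, at least $\min\{X_{j,u},(k-Y_{j,u})^+\}$ high buyers receive tickets. Since $v_i(F_i)\ge\sum_{j\in F_i}a_{ij}$, the expected welfare is at least
$$\sum_j\int_0^\infty\mathbb E\min\{\ell,X_{j,u},(k-Y_{j,u})^+\}\,du\ \ge\ c_\ell\sum_j\int_0^\infty\mathbb EX_{j,u}\,du=c_\ell\,\mathrm{OPT},$$
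by Lemma 2.2 and (1). ∎

### 2.2 Further Tickets Do Not Help

**Theorem 2.3.** *There is a constant $C$ with the following property. For all $k\ge\ell$, $\varepsilon\in(0,1/2)$ and $m\ge Ck^3\varepsilon^{-5}\ln(k/\varepsilon)$, there is an XOS instance with $m$ items on which no $\ell$-out-of-$k$ algorithm has competitive ratio above $c_\ell+\varepsilon$. This also holds if the buyers arrive in uniformly random order.*

We first construct the hidden allocations. Fix $n\ge\ell$ and $\zeta\in(0,1/4]$, and put $x=\ell/n$. Let
$$m\ge C_0\,\zeta^{-2}n^3\ln(n/\zeta),\qquad N=m^{n+3},\tag{3}$$
where $C_0$ is a sufficiently large absolute constant.

**Lemma 2.4.** *There are bundles $B_i(\kappa)\subseteq[m]$, for $i\in[n]$ and $\kappa\in[N]^n$, with the following properties.*

*(a) For every $\kappa$, each item lies in exactly $\ell$ of $B_1(\kappa),\dots,B_n(\kappa)$.*

*(b) Every bundle has at least $(1-\zeta)xm$ items.*

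*(c) Say that $\kappa$ is $i$-aligned with $A\subseteq[m]$ if $|A\cap B_i(\kappa)|>x|A|+\zeta xm$. For every $i$ and $A$, fewer than $m$ vectors $\kappa$ are $i$-aligned with $A$.*

*Proof.* Independently for every $\kappa$ and every item, put the item in the bundles of $\ell$ distinct, uniformly chosen buyers. Then (a) holds.

Let $p=e^{-\zeta^2xm/3}$. By (3), $nN^np\le1/8$. By Bernstein's inequality, a given bundle violates (b) with probability at most $p$, and a given $\kappa$ is $i$-aligned with a given $A$ with probability at most $p$. Thus (b) fails with probability at most $1/8$. Alignment events for distinct $\kappa$ are independent, so (c) fails with probability at most $n2^m(N^np)^m\le1/4$. ∎

Fix such bundles. Each buyer $i$ draws an independent uniform *key* $\theta_i\in[N]$, which determines her valuation. Her *menu* is $\mathcal K_i=\{\kappa:\kappa_i=\theta_i\}$. The vector $\theta$ belongs to every menu, and the prophet will allocate the bundles $B_i(\theta)$.

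It suffices to consider deterministic algorithms that see the keys as they arrive. Fix one, with arrival order $1,\dots,n$, and define the *list* of buyer $i$ by
$$\mathcal L_i=\{\emptyset\}\cup\{T_i\cap B_i(\kappa):\ \kappa\in\mathcal K_i\text{ is }i\text{-aligned with }T_i\}.$$
The list depends only on $\theta_1,\dots,\theta_i$, and $|\mathcal L_i|\le m$ by (c). The next lemma limits what can be gained by choosing from the lists in hindsight.

**Lemma 2.5.** *For every $i$ and all sets $R_1,\dots,R_{i-1}\subseteq[m]$, fix a function $\varphi=\varphi_{R_1,\dots,R_{i-1}}:[m]\to[0,1]$. With probability at least $1-\zeta$, the inequality*
$$\sum_{j\in R_i}\varphi(j)\le x\sum_{j\in[m]}\varphi(j)+\zeta xm\tag{4}$$
*holds simultaneously for all $i$ and all $(R_1,\dots,R_i)\in\mathcal L_1\times\dots\times\mathcal L_i$.*

*Proof.* Fix $i$ and condition on $\theta_1,\dots,\theta_{i-1}$. There are at most $m^{i-1}$ choices of $R_1,\dots,R_{i-1}$ from the lists. Each gives at most $m$ nonempty sets of the form $A_u=\{j:\varphi(j)>u\}$. By (c), at most $m^{n+1}$ vectors are $i$-aligned with one of these sets.

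The key $\theta_i$ is still uniform, so $\mathcal K_i$ contains one of these vectors with probability at most $m^{n+1}/N=m^{-2}$. If it contains none, then $|A_u\cap R_i|\le x|A_u|+\zeta xm$ for every $R_i\in\mathcal L_i$ and every $u$. Integrating over $u\in[0,1]$ gives (4). A union bound over $i$ finishes the proof, since $n/m^2\le\zeta$. ∎

For $w\in[0,1]^n$, consider the single-item problem in which award $i$ is $w_i$ with probability $x$ and $0$ otherwise, independently. Let $V(w)$ be the optimal expected value of an online $\ell$-out-of-$k$ algorithm for it.

**Lemma 2.6.** *Let $v_i(S)=w_i\max_{\kappa\in\mathcal K_i}|S\cap B_i(\kappa)|$. These valuations are XOS, and $\mathrm{OPT}\ge(1-\zeta)\,m\,x\sum_iw_i$. Every $\ell$-out-of-$k$ algorithm has expected welfare at most*
$$m\big(V(w)+3\zeta\ell+k\ell/n\big).$$

*Proof.* Each $v_i$ is a maximum of additive functions. The bound on $\mathrm{OPT}$ follows from (a) and (b) with $\kappa=\theta$.

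We recall the dynamic program for $V(w)$. For $H\subseteq[i]$ with $|H|\le k$, let $V_i(H)$ be the optimal expected final value when the awards $(w_t)_{t\in H}$ have been accepted in the first $i$ rounds. Thus $V_n(H)$ is the sum of the largest $\ell$ of these awards, and $V_0(\emptyset)=V(w)$. For $H\subseteq[i-1]$,
$$V_{i-1}(H)=V_i(H)+x\Delta_i(H),$$
where $\Delta_i(H)=(V_i(H\cup\{i\})-V_i(H))^+$ if $|H|<k$, and $\Delta_i(H)=0$ otherwise. We have $\Delta_i(H)\le w_i\le1$, because a policy starting from $H$ can imitate one starting from $H\cup\{i\}$.

Given sets $R_1,R_2,\dots$, write $H_i(j)=\{t\le i:j\in R_t\}$. Apply Lemma 2.5 with $\varphi(j)=\Delta_i(H_{i-1}(j))$, and suppose that its conclusion holds. Let $\kappa^i\in\mathcal K_i$ attain the value $v_i(F_i)$ of buyer $i$'s final bundle.

If $\kappa^i$ is not $i$-aligned with $T_i$, set $R_i=\emptyset$. Such a buyer has value at most $|T_i\cap B_i(\kappa^i)|\le x|T_i|+\zeta xm$. Since $\sum_i|T_i|\le km$, these buyers together contribute at most $m(k\ell/n+\zeta\ell)$.

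For every other buyer, set $R_i=T_i\cap B_i(\kappa^i)\in\mathcal L_i$. Each item has $k$ tickets and $\ell$ copies. Hence $|H_n(j)|\le k$, and these buyers contribute at most $\sum_jV_n(H_n(j))$. The recursion and (4) give
$$\sum_j\big(V_i(H_i(j))-V_{i-1}(H_{i-1}(j))\big)\le\sum_j(\mathbf 1_{j\in R_i}-x)\,\Delta_i(H_{i-1}(j))\le\zeta xm.$$
Summing over $i$ yields $\sum_jV_n(H_n(j))\le m(V(w)+\zeta\ell)$.

Finally, the conclusion of Lemma 2.5 fails with probability at most $\zeta$, and the welfare never exceeds $\ell m$. ∎

*Proof of Theorem 2.3.* Take $\zeta=\varepsilon/8$, $n=\lceil k/\zeta\rceil$ and $w=(1,\dots,1)$. Then (3) holds if $C$ is large enough. A Bernoulli variable of mean $x$ can be coupled with $\mathrm{Poi}(x)$ so that it is the larger of the two with probability $x-1+e^{-x}\le x^2/2$. Therefore
$$V(w)=\mathbb E\min\{\ell,\mathrm{Bin}(n,x)\}\le\ell c_\ell+nx^2/2\le\ell(c_\ell+\zeta).$$
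By Lemma 2.6, the ratio is at most $(c_\ell+5\zeta)/(1-\zeta)\le c_\ell+\varepsilon$.

Properties (a)–(c) do not refer to the order of the buyers. The bound thus holds on the same instance for every fixed order, and hence for a random one. ∎

In particular, for $\ell=1$ and any fixed $k$, overbooking does not improve the random-order ratio $1-1/e$ of [EHKS18].

If all buyers are additive, the market splits into single-item problems and the ratio tends to 1 with $k$. The next example, in the spirit of the induced matchings of [GKK12], shows that adding unit-demand buyers already prevents this.

**Proposition 2.7.** *Let $\ell=1$. For every $d\ge1$ there is an instance with $2^{d+1}$ items, deterministic unit-demand buyers and one additive buyer on which no algorithm has competitive ratio above $3/4+k/d$.*

*Proof.* Place two items at every point of $\{0,1\}^d$. For each point $y$ there is a unit-demand buyer, with value 1 for the items at $y$ and at its neighbors. The last buyer draws a uniform $t\in[d]$ and is additive, with value 1 for each item at a point $z$ with $z_t=1$. All other item values are 0. The prophet obtains $2^{d+1}$ by serving each $y$ at the point obtained by setting $y_t=0$.

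For an algorithm, the items with $z_t=1$ yield at most $2^d$. Each remaining unit of welfare comes from one of the $2^{d-1}$ buyers with $y_t=0$, or from a buyer who holds a ticket at her neighbor in direction $t$. Those tickets were issued before $t$ was seen, so their expected number is at most $k2^{d+1}/d$. ∎

### 2.3 The Saturation Point

Theorems 2.1 and 2.3 give $\rho_{\rm XOS}(\ell,k)=c_\ell$ for $k\ge\ell+r_\ell$, and $r_\ell=(1+o(1))\sqrt{\ell\ln\ell}$. We now show that this many returns are needed. The statement concerns exact saturation: the gap that we exhibit below the threshold is exponentially small in $\ell$.

**Theorem 2.8.** *Fix $\varepsilon\in(0,1)$. If $\ell$ is large enough and $\ell\le k\le\ell+(1-\varepsilon)\sqrt{\ell\ln\ell}$, then $\rho_{\rm XOS}(\ell,k)<c_\ell$.*

*Proof.* Put $a=\sqrt\ell\ln\ell$ and $\gamma=4^{-\ell}/(2\ell)$, and let $n\ge2\ell$. In Lemma 2.6, give weight 1 to the last $\lfloor an/\ell\rfloor$ awards, which we call late. Give weight $1-\gamma$ to the others, which we call early. Let $X$ and $Y$ count the nonzero late and early awards.

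Consider an optimal single-item policy that accepts only nonzero awards. If it accepts $Z$ awards, of which $Z'$ are late, then its value is
$$(1-\gamma)\min\{\ell,Z\}+\gamma\min\{\ell,Z'\}.$$

Let $\pi$ be the probability that it rejects a nonzero award while holding fewer than $\ell$. After the first such rejection, all remaining awards vanish with probability at least $(1-x)^n\ge4^{-\ell}$. Hence
$$\mathbb E\min\{\ell,Z\}\le\mathbb E\min\{\ell,X+Y\}-4^{-\ell}\pi.$$
If there is no such rejection, the policy accepts at least $\min\{\ell,Y\}$ early awards, so
$$Z'\le\min\{X,\,k-\min\{\ell,Y\}\}\le X-(X+Y-k)^++(Y-\ell)^+.$$
The right side is always nonnegative. Thus $\mathbb E\min\{\ell,Z'\}$ exceeds its expectation by at most $\ell\pi$. Since $\gamma\ell\le(1-\gamma)4^{-\ell}$, the two terms involving $\pi$ have a nonpositive weighted sum. Letting $n\to\infty$,
$$\limsup_n V(w)\le(1-\gamma)\ell c_\ell+\gamma(a-\Lambda),\qquad\Lambda=\mathbb E(\mathrm{Poi}(\ell)-k)^+-\mathbb E(\mathrm{Poi}(\ell-a)-\ell)^+.$$
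Meanwhile $x\sum_iw_i\to(1-\gamma)\ell+\gamma a$. By Lemma 2.6 with $n\to\infty$ and $\zeta\to0$, it suffices to prove that $\Lambda>(1-c_\ell)a$.

We have $(1-c_\ell)a\le\ln\ell$. By Bernstein's inequality, the second term of $\Lambda$ is at most $\ell\Pr[\mathrm{Poi}(\ell-a)\ge\ell]\le\ell e^{-a^2/(2\ell)}=o(1)$. For the first term, Stirling's formula gives
$$\Pr[\mathrm{Poi}(\ell)=\ell+y]=(1+o(1))\frac{e^{-y^2/(2\ell)}}{\sqrt{2\pi\ell}}$$
uniformly for $0\le y\le\ell^{0.6}$, where $\pi$ now denotes the usual constant. Summing over the integers $y$ with $\sqrt\ell\le y-(k-\ell)\le2\sqrt\ell$, we get
$$\mathbb E(\mathrm{Poi}(\ell)-k)^+\ge\ell^{\frac12-\frac{(1-\varepsilon)^2}2-o(1)}\ge\ell^{\varepsilon/2-o(1)}.$$
This exceeds $\ln\ell+1$ for large $\ell$. ∎

## 3 $\ell$-out-of-$k$ Prophet Inequalities for Subadditive Buyers

A subadditive buyer may lose half of her value when she loses one item, so guarantees for individual items no longer suffice. We describe the algorithm for $\ell=1$ and extend it to all $\ell$ in the proof.

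Fix $\varepsilon\in(0,1/2)$ and let
$$K=\big\lceil\log_2\big(1+2\varepsilon^{-2}\ln(2m/\varepsilon)\big)\big\rceil.$$
Draw requests as in Section 2.1, but replace each request by $\emptyset$ independently with probability $\varepsilon$. Then
$$\sum_i\Pr[j\in S_i]\le1-\varepsilon\quad\text{for every item }j.\tag{5}$$

We define a distribution $\sigma$ over score vectors. Take the infinite rooted $n$-ary tree. Label the edge from each node to its $i$th child with an independent copy of $S_i$, generated from a fresh valuation. Let $s_j$ count the nodes, including the root, whose path from the root has $j$ in every label. Let $\sigma$ be the law of $(s_1,\dots,s_m)$.

**Algorithm $\mathtt{DOUBLE}$.**

- Start with a counter $z_j=1$ for every item.
- When buyer $i$ arrives, draw her request $S_i$ and an independent score vector $s^i\sim\sigma$. For each $j\in S_i$:
  - If $s^i_j\ge z_j$ and $j$ has fewer than $K$ tickets, give her a ticket and move the item to her.
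  - In either case, add $s^i_j$ to $z_j$.

*Example.* Suppose that $K\ge2$ and that an item is requested with scores $1,1,5,3$. The four buyers see the counters $1,2,3,8$. The first and third receive tickets, and the third keeps the item.

**Theorem 3.1.** *If $k\ge\ell K$, there is an $\ell$-out-of-$k$ algorithm with competitive ratio $1/2-\varepsilon$ for subadditive buyers.*

We need two properties of the scores.

**Lemma 3.2.** *Assume (5). A vector $s\sim\sigma$ is almost surely finite, and $\Pr[\max_js_j\ge2^K]\le\varepsilon/2$. Moreover, if $S_1,\dots,S_n$ and $s^1,\dots,s^n\sim\sigma$ are independent, then the vector with coordinates $1+\sum_{i:\,j\in S_i}s^i_j$ also has law $\sigma$.*

*Proof.* The last claim follows by splitting the tree at its root.

For the others, note that $s_j$ is the total size of a branching process. Its offspring distribution is a sum of independent Bernoulli variables, with mean at most $1-\varepsilon$. If $s_j>q$, then the first $q$ nodes explored have at least $q$ children in total. By the Chernoff bound,
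$$\Pr[s_j>q]\le e^{q(\varepsilon+\ln(1-\varepsilon))}\le e^{-\varepsilon^2q/2}.$$
This proves finiteness. Taking $q=2^K-1$ and a union bound over the items proves the tail bound. ∎

*Proof of Theorem 3.1.* First let $\ell=1$, and fix a buyer $i$. Draw an independent copy $(\tilde S,\tilde s)$ of $(S_i,s^i)$ and set
$$t_j=1+\mathbf 1_{j\in\tilde S}\,\tilde s_j+\sum_{i'\ne i:\ j\in S_{i'}}s^{i'}_j.$$
By Lemma 3.2, $t$ has law $\sigma$. The three objects $t$, $s^i$ and $(v_i,S_i)$ are independent. Let $G$ be the event that all coordinates of $s^i$ and $t$ are below $2^K$. Then $\Pr[G]\ge1-\varepsilon$.

We claim that on $G$, in every arrival order, buyer $i$ ends up with all of
$$W=\{j\in S_i:s^i_j\ge t_j\}.$$
Let $j\in W$. When $i$ arrives, $z_j\le t_j<2^K$. Every ticket at least doubles the counter, so fewer than $K$ tickets have been issued. Since $s^i_j\ge t_j\ge z_j$, she receives the item. Any later buyer who requests $j$ has a score below $t_j$ and faces a counter above $s^i_j\ge t_j$. The item therefore never moves again.

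Let $W'=\{j\in S_i:t_j\ge s^i_j\}$, so that $W\cup W'=S_i$. Exchanging $s^i$ and $t$ preserves both the joint distribution and the event $G$, and it exchanges $W$ and $W'$. By monotonicity and subadditivity,
$$\mathbb E\,v_i(F_i)\ge\frac12\,\mathbb E\big[\mathbf 1_G\,(v_i(W)+v_i(W'))\big]\ge\frac{1-\varepsilon}2\,\mathbb E\,v_i(S_i).\tag{6}$$
The thinned requests have total expected value $(1-\varepsilon)\mathrm{OPT}$. The ratio is thus at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$.

For general $\ell$, form $\ell$ markets, each with one copy and $K$ tickets per item. Each buyer independently sends her thinned request to one uniformly chosen market, and requests $\emptyset$ in the others. By (1), the requests in each market are independent and satisfy (5). Run $\mathtt{DOUBLE}$ in each market, with $\sigma$ defined from that market's requests, and sum (6) over buyers and markets. ∎

The hidden allocations of Section 2.2 give a matching upper bound.

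**Theorem 3.3.** *For every $\ell$ and $\varepsilon\in(0,1/2)$ there is a constant $C_{\ell,\varepsilon}$ with the following property. For all $k\ge\ell$ and $m\ge C_{\ell,\varepsilon}\,k^3\ln(2k)$, there is a subadditive instance with $m$ items on which no $\ell$-out-of-$k$ algorithm has competitive ratio above $1/2+\varepsilon$.*

*Proof.* Let $\eta\le\varepsilon/2$ be the reciprocal of an integer. Choose $\zeta\in(0,\eta]$ with $2\zeta\eta\ell<\mathbb E(\mathrm{Poi}(\eta\ell)-\ell)^+$. By Poisson convergence, we can choose $n=O_{\ell,\varepsilon}(k)$ such that $q=\eta n$ is an integer, $q\ge k$, and
$$\mathbb E(\mathrm{Bin}(q,x)-\ell)^+>2\zeta qx,\qquad\text{where }x=\ell/n.\tag{7}$$
Then (3) holds if $C_{\ell,\varepsilon}$ is large enough. Use the bundles, keys and lists of Section 2.2.

Let $v_i(S)=2$ if $S\supseteq B_i(\kappa)$ for some $\kappa\in\mathcal K_i$, and let $v_i(S)=1$ for every other nonempty $S$. These valuations are monotone and subadditive, and $\mathrm{OPT}=2n$. Call buyer $i$ *complete* if $F_i\supseteq B_i(\kappa^i)$ for some $\kappa^i\in\mathcal K_i$, and fix such a $\kappa^i$. The welfare is at most $n$ plus the number of complete buyers.

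If $i$ is complete and $\kappa^i$ is not $i$-aligned with $T_i$, then $(1-\zeta)xm\le x|T_i|+\zeta xm$. This forces $|T_i|\ge m/2$, so there are at most $2k$ such buyers.

To count the other complete buyers, define
$$U_t(h)=\mathbb E\min\{\ell,\,h+\mathrm{Bin}(q-t,x)\},\qquad d_t(h)=U_t(h+1)-U_t(h)\in[0,1].$$
Then $U_{t-1}(h)=U_t(h)+xd_t(h)$ for $1\le t\le q$. Apply Lemma 2.5 with $\varphi(j)=d_t(h)$, where $t-1$ of the sets $R_1,\dots,R_{i-1}$ are nonempty and $h$ of them contain $j$. Put $\varphi=0$ if $t>q$.

Suppose that the conclusion of the lemma holds, and that at least $q$ complete buyers have $\kappa^i$ $i$-aligned with $T_i$. Set $R_i=B_i(\kappa^i)\in\mathcal L_i$ for the first $q$ of them, and $R_i=\emptyset$ for all other buyers. Each item $j$ lies in some number $h_j\le\ell$ of these sets. Using (b), and then summing (4) over the $q$ buyers, we get
$$(1-\zeta)qxm\le\sum_jh_j=\sum_jU_q(h_j)\le mU_0(0)+\zeta qxm.$$
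Since $U_0(0)=qx-\mathbb E(\mathrm{Bin}(q,x)-\ell)^+$, this contradicts (7).

The expected welfare is therefore at most $n+2k+q+\zeta n\le(1+4\eta)n$, and the ratio is at most $1/2+\varepsilon$. ∎

## 4 Implications to Mechanism Design

The mechanisms of [EFN18] rely on a single threshold, which has no direct analogue for bundles. Our guarantees can instead be implemented by the standard dynamic VCG argument [PS03, BV10]. The resulting incentives are Bayesian rather than dominant-strategy.

Fix a known arrival order. Let $h$ record the reports and tickets of the buyers before $i$. Let $\Phi_i(h,v)$ be the largest expected final welfare of any online continuation when buyer $i$ has valuation $v$, treating earlier reports as true. The mechanism $M$ has two phases.

- **Phase 1 (online).** Buyer $i$ reports $\hat v_i$ and receives the tickets chosen by an optimal continuation. She is promised the surplus $u_i=\Phi_i(h,\hat v_i)-\Phi_i(h,0)$.
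- **Phase 2 (offline).** The mechanism chooses feasible bundles $F_i\subseteq T_i$ of maximum reported welfare. Buyer $i$ pays $\hat v_i(F_i)-u_i$, where a negative payment is compensation.

**Theorem 4.1.** *In $M$, truthful reporting is optimal after every history, provided that later buyers are truthful. A truthful buyer's utility is nonnegative and is fixed when she arrives. Under truthful play, every expected payment is nonnegative, and the welfare satisfies the guarantees of Theorems 2.1 and 3.1 under their respective assumptions.*

*Proof.* (Incentives.) Let $O$ be the expected welfare of the other buyers after the report $\hat v_i$. The expected payment of buyer $i$ is $\Phi_i(h,0)-O$. This is nonnegative, because the same continuation is feasible when her valuation is zero.

If her true valuation is $v_i$, her expected utility is
$$\mathbb E\,v_i(F_i)+O-\Phi_i(h,0)\le\Phi_i(h,v_i)-\Phi_i(h,0),$$
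with equality when $\hat v_i=v_i$. A truthful buyer's realized utility is exactly $u_i\ge0$, whichever of her tickets are honored.

(Competitive ratio.) Under truthful play $M$ runs an optimal online algorithm, so it does at least as well as the algorithms of Sections 2 and 3. ∎
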